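# Distributed Bandits with Heterogeneous Agents and Bounded Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies $M$ agents that cooperate on a $K$-armed stochastic bandit. Each agent is restricted to its own subset of arms, acts at its own rate, and receives messages with delay. For this model, Yang et al. obtained regret $O(\sum_i\log T/\tilde\Delta_i)$ with $O(\sum_i M\log T/\tilde\Delta_i^2)$ messages, where $\tilde\Delta_i$ is the smallest positive local gap of arm $i$. The optimal regret $c^*\log T$ can be much smaller, but the known algorithms that approach it share every observation.

We give an algorithm, CO-TOKEN, that does not know the horizon and has regret at most $(1+\epsilon)c^*\log T+o(\log T)$. It sends at most $8L+1$ messages in expectation over an infinite horizon, where $L\le MK$ is the total size of the local arm sets. This bound does not depend on the means, the rates, the delays or $\epsilon$. The exact constant $c^*$ is attainable with a message budget that grows arbitrarily slowly, and we prove that in general no bounded budget suffices.

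## 1 Introduction

In a stochastic multi-armed bandit, a learner samples arms with unknown means and tries to lose as little as possible against the best arm. Lai and Robbins [1] showed that this loss, the regret, must grow like $\log T$, and they found the best constant.

In distributed bandits, several agents divide the exploration among themselves and pay for this with messages. When every agent can pull every arm, the price is small:

- DPE2 [2] attains the Lai–Robbins constant with a finite, gap-dependent expected number of messages.
- DoE-bandit [3] has order-optimal group and individual regret with $O(KM\log(1/\Delta))$ messages, where $\Delta$ is the smallest gap.
- DEMAB [4] uses $O(M\log(MK))$ messages for near-optimal worst-case regret at a known horizon. Its instance-dependent version uses $O(M\log T)$.

Much less is known when the agents have different arms.

### 1.1 Distributed Bandits with Heterogeneous Agents

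We work in the action-constrained cooperative model AC-CMA2B of Yang, Chen, Hajiesmaili, Lui and Towsley [5]. Each agent has a local set of arms and competes with the best arm in that set. Those authors proposed two algorithms, CO-UCB and CO-AAE. They asked for an algorithm that has the lowest communication together with regret independent of the number of agents.

In this model no single agent need be able to explore on behalf of all the others. The right explorer for an arm depends on the unknown means, and finding it can require comparing two arms that no agent holds together.

### 1.2 Motivating Application

Consider advertising servers with overlapping inventories, as in [5]. Such servers run with no fixed end date, and many advertisements have nearly equal click rates. A message bound that grows with the horizon or with the inverse gaps then says little about the traffic to expect. Our bound can be computed from the inventories alone.

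### 1.3 Contributions

First, we show that $8L+1$ expected messages suffice to come within any factor $1+\epsilon$ of the optimal regret constant $c^*$ (Theorems 2 and 3). This holds on every instance, including those with ties. To our knowledge, no horizon-independent communication bound was known in this model, even for the weaker regret guarantee of [5].

Second, we determine the cost of removing $\epsilon$. Arbitrarily slow growth of the number of messages is enough (Corollary 1). A bounded number is not, already for two agents and three arms (Theorem 5). We also show that linear dependence on $L$ cannot be avoided in general (Theorem 6).

Last, a variant called POOL-TOKEN keeps the asymptotic guarantee and has the leading regret term of [5] at every finite horizon. Its message bound is still independent of the horizon and the means (Theorem 4).

| Algorithm | Leading regret term | Messages |
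|---|---|---|
| CO-UCB [5] | $O(\sum_{i:\tilde\Delta_i>0}\log T/\tilde\Delta_i)$ | linear in $T$ |
| CO-AAE [5] | $O(\sum_{i:\tilde\Delta_i>0}\log T/\tilde\Delta_i)$ | $O(\sum_{i:\tilde\Delta_i>0}M\log T/\tilde\Delta_i^2)$ |
| Baek and Farias [6] | $c^*\log T$ | centralized |
| Wang et al. [7] | within a constant factor of optimal | observations are shared |
| CO-TOKEN, $\epsilon$-renewal | $(1+\epsilon)c^*\log T$ | $8L+1$ |
| CO-TOKEN, $S$-renewal | $c^*\log T$ | $(4L+1)\varphi(T)$, any $\varphi\to\infty$ |

The closest work on regret is [6, 7]. Baek and Farias [6] identified the constant $c^*$ in a centralized version of the model. They showed that each arm should be explored by a holder whose best arm is worst. Wang et al. [7] showed, in a reward model extending that of [5], that an arm which is best for some agent costs no logarithmic regret. The regret constant and these two principles are theirs; our results concern the communication needed to realize them. Later work on restricted arm sets addresses other questions, such as the largest individual regret [8] and directed networks [9].

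Our algorithm uses arm elimination [10], the KL-UCB index [11] and iterated-logarithm confidence bounds [12]. The idea of a single explorer who speaks only when something changes comes from [2]. Making a cheap tentative decision and verifying it later also appears in [13].

## 2 Model and Preliminaries

### 2.1 System Model

There are agents $\mathcal A=\{1,\dots,M\}$ and arms $\mathcal K=\{1,\dots,K\}$. Agent $j$ has a nonempty local set $\mathcal K_j$, and these sets cover $\mathcal K$. Each pull of arm $i$ gives an independent Bernoulli reward with mean $\mu_i$. An *instance* is a vector $\mu\in(0,1)^K$; ties are allowed.

Agent $j$ pulls one local arm in each of the rounds $\omega_j,2\omega_j,\dots$, where $\omega_j$ is a positive integer. It may read and send messages in any round. A message from $j$ to $j'$ is read after a fixed delay $d_{j,j'}\in\{1,\dots,d\}$, and messages on a link are read in the order sent. A message from an agent to itself is treated like any other.

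The agents know the local sets and the current round. No algorithm in this paper, including those in the lower bounds, is given the horizon.

### 2.2 Performance Metrics

Let $v_j=\max_{i\in\mathcal K_j}\mu_i$ and $\Delta_{j,i}=v_j-\mu_i$. Let $n_T^j(i)$ be the number of pulls of $i$ by $j$ through round $T$, and put $n_T(i)=\sum_jn^j_T(i)$. The regret is
$$R_T=\sum_{j\in\mathcal A}\sum_{i\in\mathcal K_j}\Delta_{j,i}\,n_T^j(i).$$

The communication complexity $C_T$ is the number of point-to-point messages sent through round $T$, and $C_\infty=\lim_T C_T$. A broadcast counts once per recipient.

Each message of our algorithms holds a constant number of integers, enough for a few indices and empirical means. This follows [3, 4] and is more generous than [5], where a message holds one index or one reward. We therefore also bound the total number of bits. The lower bounds allow messages of any finite length.

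### 2.3 Additional Notations and Terminologies

Let $\mathcal A_i=\{j:i\in\mathcal K_j\}$, and put
$$L=\sum_j|\mathcal K_j|,\qquad \omega=\max_j\omega_j,\qquad D=2K\omega+3d.$$
Note that $\max\{M,K\}\le L\le MK$.

As in [5], $\tilde\Delta_i$ is the smallest positive value of $\Delta_{j,i}$ over $j\in\mathcal A_i$, or $0$ if there is none. Arm $i$ is *free* if $\Delta_{j,i}=0$ for some $j\in\mathcal A_i$, and $\mathcal F$ is the set of free arms. With $\mathrm{KL}$ the Bernoulli divergence, define
$$c^*=c^*(\mu)=\sum_{i\notin\mathcal F}\frac{\tilde\Delta_i}{\mathrm{KL}(\mu_i,\mu_i+\tilde\Delta_i)}.$$

An algorithm is *consistent* if $\mathbb E[R_T]=o(T^a)$ for every $a>0$ on every instance. We write $\lesssim$ for inequality up to an absolute constant.

## 3 Algorithms

In CO-TOKEN, each agent quickly makes a tentative choice of its best arms. The long-run testing of each arm is left to one agent, the holder of that arm's *token*. If a tentative choice is contradicted, everyone restarts with wider confidence intervals. The successive attempts are called *levels* $k=1,2,\dots$.

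### 3.1 Confidence Interval

Fix an integer $\Lambda\ge64L^3$. At level $k$, an average of $2^s$ samples is given the radius
$$\rho_s=\sqrt{\frac{\log(\Lambda^k(s+2)^2)}{2^{s+1}}},\qquad s=0,1,\dots$$
These radii do not depend on time. A direct calculation gives
$$\rho_0>1,\qquad 1/\sqrt2\le\rho_{s+1}/\rho_s\le4/5.\tag{1}$$

A token collects its own samples of its arm. Let $\bar\mu(n)$ be the average of the first $n$ of them. A token with $n\ge1$ samples stores $n$, $\bar\mu(n)$ and the lower bound
$$z=\bar\mu(2^s)-\rho_s,\qquad s=\lfloor\log_2n\rfloor.$$
Its index in round $t$ is
$$U(t)=\max\{u\in[\bar\mu(n),1]:n\,\mathrm{KL}(\bar\mu(n),u)\le f(t,n)\},$$
where
$$f(t,n)=\log\big(2Kn(n+1)\big)+\log\big(t\log^2(et)\big).$$
An empty token has $z=0$ and $U(t)=1$.

### 3.2 CO-TOKEN: Cooperative Token-Passing Algorithm

The *host* of arm $i$ is the lowest-numbered agent in $\mathcal A_i$. On entering a level, agent $j$ discards all earlier samples, bids and tokens, and makes every arm of $\mathcal K_j$ a *candidate*. It also creates an empty token for each arm it hosts.

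A token is *held* by an agent from the time the agent receives it from the host until the agent returns it. While held, it carries a label $(x,y)$.

**Selection Policy for Local Arms.** Agent $j$ keeps a fixed cyclic list with two consecutive slots per local arm: a private slot, followed by a token slot.

- The private slot of $i$ is live if $i$ is a candidate.
- The token slot of $i$ is live if $j$ holds the token of $i$ and $U(t)\ge y$.

In each decision round the agent advances to the next live slot and pulls that arm. A reward from a private slot is kept as a private sample. A reward from a token slot is added only to the token.

*Checkpoint* $s$ takes place as soon as every candidate has $2^s$ private samples. Let $\hat\mu_{j,i}(2^s)$ be their averages, and let $m_s$ be the largest of these averages. The agent proceeds as follows.

1. If $|m_s-m_r|>\rho_s+\rho_r$ for some $r<s$, it raises an alarm. Otherwise it *passes* the checkpoint and continues.
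2. It *releases* every candidate $i$ with $m_s-\hat\mu_{j,i}(2^s)>6\rho_s$. That arm stops being a candidate, and its host is sent the *bid* $(x,y)=(m_s-5\rho_s,\ m_s-\rho_s)$.
3. For an arm released at an earlier checkpoint $r$, it sends the new bid $(m_r-5\rho_r,\ m_s-\rho_s)$ if the renewal rule calls for one.

The empirical leader is never released, so a live slot always exists. A bid from $j$ for $i$ expresses the claim $\mu_i\le x<y\le v_j$.

We use one of two renewal rules.

- **$\epsilon$-renewal**, for $\epsilon\in(0,1]$: renew once, at the first $s>r$ with $12\rho_s\le\epsilon\min\{\rho_r,\ 1-m_s-\rho_s\}$.
- **$S$-renewal**, for an infinite set $S$ of positive integers: renew at every $s>r$ in $S$.

**Communication Policy.** The host of $i$ records the latest bid of each agent in $\mathcal A_i$. It *issues* the token by labeling it with the coordinatewise minimum of the recorded bids and sending it out:

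- If some agent in $\mathcal A_i$ has no recorded bid, the token goes to the lowest-numbered such agent and is called *open*.
- Otherwise it goes to an agent with the smallest recorded $y$ and is called *closed*.

The host first issues the token when the first bid arrives. On each later bid it recalls the token, unless a recall is already pending. The holder returns a recalled token at once, with its statistics. The host then issues it again using its current records.

On receiving a token, and after each sample added to it, the holder raises an alarm if $z>x$.

An agent that raises an alarm at level $k$ enters level $k+1$ and notifies all other agents. Every message carries its level. An agent ignores messages from lower levels, and on reading a message from a higher level it first enters that level.

**Remark 1.** An open token sits with an agent that still samples the arm as a candidate, which gives the free exploration of [7]. A closed token sits with an agent whose best mean is approximately smallest, which gives the allocation of [6]. The algorithm uses no knowledge of the rates or delays.

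### 3.3 POOL-TOKEN: Token Passing after a Pooled Start

In CO-TOKEN each agent makes its tentative choices alone. This costs a constant amount of regret per agent, which matters when $\log T$ is small compared with $M$. POOL-TOKEN therefore runs the following batched form of UCB [14] until round $t_0=\Lambda^M$.

1. To start a batch in round $t$, an agent selects a local arm maximizing $\bar\mu_i+\sqrt{2\log t/n_i}$. Here $(n_i,\bar\mu_i)$ is the latest count and average received from the host of $i$. The index is $+\infty$ if nothing has been received.
2. If the agent has pulled that arm $n$ times before, it pulls it $\max\{1,n\}$ times. It then reports the size and reward sum of the batch to the host.
3. The host sends its total count and average to all of $\mathcal A_i$ after the first report, and whenever the count has at least doubled since it last did so.

In round $t_0+1$, all agents abandon this procedure and enter level $1$ of CO-TOKEN.

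## 4 Theoretical Results

This section states and discusses the bounds. All proofs are in Appendix A.

### 4.1 An Overview of Our Results

We begin with the benchmark. It is the Lai–Robbins bound in the form found in [6, 7], and is not new. We record the version in probability because Theorem 5 uses it.

**Theorem 1** (Regret lower bound). *For a consistent algorithm, any $i\notin\mathcal F$ and any $a\in(0,1)$,*
$$\mathbb P\left(n_T(i)\le\frac{a\log T}{\mathrm{KL}(\mu_i,\mu_i+\tilde\Delta_i)}\right)\to0.$$
*Consequently, $\liminf_T\mathbb E[R_T]/\log T\ge c^*$.*

The next two theorems are the main result. Define the horizon-independent quantities
$$h(\Delta)=\log\big(\Lambda\log(e/\Delta)\big),\qquad H=\sum_j\ \sum_{i\in\mathcal K_j:\Delta_{j,i}>0}\frac{h(\Delta_{j,i})}{\Delta_{j,i}}.$$

**Theorem 2** (Expected regret of CO-TOKEN). *On every instance,*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}\le\begin{cases}(1+\epsilon)c^*&\text{with $\epsilon$-renewal},\\ c^*&\text{with $S$-renewal}.\end{cases}$$
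*With either rule and for all $T\ge2$,*
$$\mathbb E[R_T]\lesssim\sum_{i\notin\mathcal F}\frac{\log(KT)}{\tilde\Delta_i}+\Big(1+\frac{L^3D^2}{\Lambda}\Big)H+Ld.\tag{2}$$
*In particular, the expected regret is bounded if every arm is free.*

**Theorem 3** (Communication complexity of CO-TOKEN). *On every instance the following hold.*

*(a) With $\epsilon$-renewal, $\mathbb E[C_\infty]\le8L+1$.*

*(b) With $S$-renewal, $\mathbb E[C_T]\le(4L+1)\big(1+|S\cap[0,\log_2T]|\big)$.*

*(c) With $\epsilon$-renewal, the expected number of bits ever sent is $\lesssim L\log\big(\Lambda D/(\epsilon\gamma)\big)$. Here $\gamma$ is the smallest of the numbers $1-v_j$ and the positive $\tilde\Delta_i$.*

Choosing $S$ sparse enough gives the following.

**Corollary 1.** *For every nondecreasing unbounded $\varphi\ge1$, there is a set $S$ for which CO-TOKEN satisfies $\mathbb E[R_T]/\log T\to c^*$ and $\mathbb E[C_T]\le(4L+1)\varphi(T)$ on every instance.*

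The pooled start removes $H$ from the finite-time bound. It requires an upper bound on $D$, which enters only through a logarithm.

**Theorem 4** (Regret and communication complexity of POOL-TOKEN). *Let $\Lambda\ge64L^3D^2$ and use $\epsilon$-renewal. On every instance, $\limsup_T\mathbb E[R_T]/\log T\le(1+\epsilon)c^*$. Moreover, for all $T\ge2$,*
$$\mathbb E[R_T]\lesssim\sum_{i:\tilde\Delta_i>0}\frac{\log T}{\tilde\Delta_i}+L(M+d),\qquad\mathbb E[C_\infty]\lesssim LM\log\Lambda.$$

We now turn to lower bounds on communication. They hold for any rates and delays, and the agents may share randomness.

**Theorem 5** (Exact optimality needs unbounded communication). *Let $M=2$, $\mathcal K_1=\{1,3\}$ and $\mathcal K_2=\{2,3\}$. Suppose that $\limsup_T\mathbb E[R_T]/\log T\le c^*$ on every instance. Fix $b\in(0,1)$. Then for all but countably many $v\in(b,1)$:*

*(a) $C_\infty=\infty$ almost surely on the instance $(v,v,b)$;*

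*(b) $\mathbb E_\mu[C_\infty]\to\infty$ as $\mu\to(v,v,b)$.*

**Theorem 6** (Linear communication is necessary). *Let all $M$ agents hold the same two arms, so that $L=2M$. If $\limsup_T\mathbb E[R_T]/\log T\le2c^*$ on every instance, then $\mathbb E[C_\infty]\ge L/8-2$ on some instance.*

### 4.2 Discussions

**Regret Optimality.** A bounded message budget achieves every ratio above $1$ to the optimal constant. The ratio $1$ requires an unbounded budget, and any rate of growth will do. Theorem 5(b) shows that the obstruction persists on instances with distinct means and local gaps bounded away from zero.

**Comparison with CO-UCB and CO-AAE.** The bounds of [5] charge $\log T$ to every arm with $\tilde\Delta_i>0$, while (2) charges only the arms that are not free. This does not contradict the lower bound of [5]. That bound assumes that every arm with $\tilde\Delta_i>0$ is pulled $o(T^a)$ times in total, whereas a free arm may be pulled linearly often.

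**The Special Case without Action Constraints.** When all local sets coincide, DPE2 [2] attains $c^*$ with a finite, gap-dependent number of messages. Theorem 5 shows that this does not extend to heterogeneous agents. In the homogeneous case, Theorem 3(a) trades a factor $1+\epsilon$ in regret for a gap-free message bound. Unlike [3], we do not balance regret across agents.

**Performance with Large Delays.** In CO-TOKEN, delays and slow agents affect only the horizon-independent part of (2) and the bit count. They affect neither the regret constant nor the bound $8L+1$.

**Communication Complexity.** Theorem 6 is an instance-dependent counterpart of the $\Omega(M)$ bound in [4]. It shows that $8L+1$ is optimal, up to a constant factor, as a function of $L$. We do not claim that it is optimal for each particular family of local sets.

## 5 Conclusion

Heterogeneous agents can come arbitrarily close to the centralized regret constant using a constant expected number of messages per agent–arm pair. Reaching the constant exactly requires unbounded communication in general, though the growth can be arbitrarily slow. Two questions remain open: the optimal message count for a given family of local sets, and whether the finite-time bound of Theorem 4 is possible with $O(L)$ messages.

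## A Proofs

We use Pinsker's inequality $\mathrm{KL}(a,b)\ge2(a-b)^2$. For the average $\hat\mu$ of $n$ independent Bernoulli variables with mean $a$, we also use the Chernoff and Hoeffding bounds
$$\mathbb P\big(n\,\mathrm{KL}(\hat\mu,a)>u\big)\le2e^{-u},\qquad\mathbb P\big(|\hat\mu-a|>u\big)\le2e^{-2nu^2}.$$
In the lower bounds, $\xi$ denotes all the internal randomness of the agents.

### A.1 A Proof of Theorem 1

The following is the change-of-measure argument of [1].

**Lemma 1.** *Let $\mu$ and $\mu'$ differ only in coordinate $i$, let $a\in(0,1)$, and put $N_T=a\log T/\mathrm{KL}(\mu_i,\mu_i')$. Let $A_T\subseteq\{n_T(i)\le N_T\}$ be an event determined by $\xi$ and the first $T$ rounds. If $\mathbb P_{\mu'}(A_T)\le T^{-1+o(1)}$, then $\mathbb P_\mu(A_T)\to0$.*

*Proof.* Let $\ell_n$ be the log-likelihood ratio of $\mu_i$ against $\mu_i'$ for the first $n$ rewards of arm $i$. For $a<a'<1$,
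$$\mathbb P_\mu(A_T)\le T^{a'}\mathbb P_{\mu'}(A_T)+\mathbb P_\mu\Big(\max_{n\le N_T}\ell_n>a'\log T\Big).$$
The first term tends to zero by assumption. The second does so because $\ell_n/n\to\mathrm{KL}(\mu_i,\mu_i')$ almost surely. ∎

Take $j\in\mathcal A_i$ with $v_j=\mu_i+\tilde\Delta_i$. Choose $\mu_i'\in(v_j,1)$ with $a\,\mathrm{KL}(\mu_i,\mu_i')<\mathrm{KL}(\mu_i,v_j)$. Under $\mu'$, arm $i$ is the unique best arm of $j$, so the event in Theorem 1 forces regret $\Omega(T)$. Consistency and Markov's inequality bound its $\mu'$-probability by $T^{-1+o(1)}$, and Lemma 1 applies. The regret bound follows because each pull of $i\notin\mathcal F$ costs at least $\tilde\Delta_i$. ∎

### A.2 A Proof of Theorem 2

We bound the regret of one level on every sample path, and then sum over levels.

Generate the rewards in advance. For each level, take independent reward sequences for the $L$ private slots and the $K$ tokens. Define three functions of the level-$k$ sequences:

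- $W_k$ is the least $w\ge1$ such that, for every sequence and every $s$, the average of the first $2^s$ terms is within $w\rho_s$ of its mean.
- $Y_k$ is the least $u\ge0$ such that $n\,\mathrm{KL}(\bar\mu(n),\mu_i)\le u+\log(2Kn(n+1))$ for every token $i$ and every $n\ge1$.
- $\tau_k$ is the least integer $t\ge1$ with $\log(t\log^2(et))\ge Y_k$.

Union bounds give, for $w\ge1$ and $u\ge0$,
$$\mathbb P(W_k>w)\le4L\sum_{s\ge0}\big(\Lambda^k(s+2)^2\big)^{-w^2}\le3L\Lambda^{-kw^2},\qquad\mathbb P(Y_k>u)\le e^{-u}.\tag{3}$$
In particular, $\mathbb P(\tau_k>t)\le1/(t\log^2(et))$. Integrating these tails yields
$$\mathbb E[\tau_k]\le3,\qquad\mathbb E[W_k^5]+\mathbb E[W_k^2Y_k]\lesssim1,\qquad\mathbb E\big[W_k^5\mathbf 1\{W_k>1\}\big]\lesssim L/\Lambda.\tag{4}$$

Fix a level that is reached, and drop the subscript $k$. By the definitions and Pinsker's inequality, the index of token $i$ satisfies
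$$U(t)\ge\mu_i\quad(t\ge\tau),\qquad U(t)\le\mu_i+\sqrt{2(f(t,n)+Y)/n}\quad(n\ge1).\tag{5}$$

Let $\sigma$ be the first round in which some agent enters the level. Let $\sigma'\le\infty$ be the round of the level's first alarm. All agents are in the level during the rounds $\sigma+d\le t<\sigma'$, and none is after round $\sigma'+d$.

**Lemma 2.** *Within the level, the following hold.*

*(a) If $W=1$, no agent releases one of its best arms, and no alarm is raised.*

*(b) An agent that stays in the level performs checkpoint $s$ by round $\sigma+D2^s-2d$.*

*(c) If an agent passes checkpoint $s$, all its bids have $y\le m_s+\rho_s$. All its bids for an arm released at checkpoint $r$ have $y-x\ge2\rho_r$.*

*(d) If token $i$ has at least $2^s$ samples and its holder raises no alarm, its label satisfies $x\ge\mu_i-2W\rho_s$.*

*Proof.* (a) A best arm is within $2\rho_s$ of the empirical leader, so it is never released. Hence $|m_s-v_j|\le\rho_s$ for all $s$, and every checkpoint is passed. A bid for an arm $i$ released at checkpoint $r$ has $x>\hat\mu_{j,i}(2^r)+\rho_r\ge\mu_i$, while the token always has $z\le\mu_i$.

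(b) The agent enters by round $\sigma+d$, and one cycle of its list takes at most $2K\omega$ rounds.

(c) Any two passed checkpoints satisfy $|m_s-m_r|\le\rho_s+\rho_r$, which gives the first claim. For a bid made at checkpoint $s\ge r$, it also gives $y-x\ge4\rho_r-2\rho_s\ge2\rho_r$.

(d) We have $x\ge z\ge\mu_i-2W\rho_s$. ∎

For a pair $(j,i)$ with $\Delta=\Delta_{j,i}>0$, define
$$p=\min\{s:10W\rho_s\le\Delta\},\qquad q=\min\{s:3W\rho_s\le\rho_p\}.$$
By (1), $1\le p<q$ and $\rho_p\ge\Delta/(15W)$. Put $\eta=\Delta/(45W^2)$, so that $\rho_{q-1}>\eta$. This inequality gives $2^q\le(k\log\Lambda+2\log(q+1))/\eta^2$. Together with (1), it also gives $q\lesssim\log(e\rho_0/\eta)$. Therefore
$$2^p<2^q\lesssim kW^5h(\Delta)/\Delta^2.\tag{6}$$

Call the pair *stuck* if, before round $\sigma'$, agent $j$ passes checkpoint $p$ and keeps $i$ as a candidate. The next lemma shows that this mistake is detected quickly, whoever holds the relevant token.

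**Lemma 3.** *If $(j,i)$ is stuck, then $W>1$ and $\sigma'-\sigma\le2\tau+22D^2M^22^p$.*

*Proof.* Let $a$ be a best arm of $j$. Since $i$ is kept, $m_p\le\mu_i+7W\rho_p$. If $a$ were a candidate at checkpoint $p$, we would have $m_p\ge\mu_a-W\rho_p\ge\mu_i+9W\rho_p$. So $a$ was released earlier, and $W>1$ by Lemma 2(a). By Lemma 2(c), every bid of $j$ for $a$ satisfies
$$x<y\le\mu_i+8W\rho_p\le\mu_a-2W\rho_p.$$

The first such bid reaches the host within $d$ rounds. A token with an older label is returned within $d$ more. By Lemma 2(b), from round $\sigma+D2^p$ until $\sigma'$, token $a$ therefore has $x<\mu_a-2W\rho_p$ and $y\le\mu_a$ whenever it is held. By Lemma 2(d), it then has fewer than $2^p$ samples. By (5), its slot is live whenever it is held from round $\sigma+\tau+D2^p$ on.

Take an integer $u$ with $1\le u\le\sigma'-\sigma$. Cut the rounds in $[\sigma+\tau+D2^p,\ \sigma+u)$ into blocks of $D$ rounds, discarding an incomplete block. Checkpoint $s$ needs at least $2^s$ pulls, so at most $M(1+\log_2u)\le2M\sqrt u$ bids for $a$ are sent before round $\sigma+u$. Each bid causes at most one transfer of the token. A transfer lasts at most $2d$ rounds and meets at most two blocks.

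In every other block, one agent holds the token throughout with a live slot, and so adds a sample. There are thus at most $2^p+4M\sqrt u$ blocks, and
$$u\le\tau+3D2^p+4DM\sqrt u.$$
Since $u\le A+B\sqrt u$ implies $u\le2A+B^2$, the claim follows. ∎

**Lemma 4.** *For $T\ge2$, the regret of the level through round $T$ is*
$$\lesssim W^2\big(\log(KT)+Y\big)\sum_{i\notin\mathcal F}\frac1{\tilde\Delta_i}+kW^5\big(1+D^2M^2\mathbf 1\{W>1\}\big)H+L(d+\tau).\tag{7}$$
*Apart from pulls for closed tokens of arms outside $\mathcal F$, the level contains only finitely many suboptimal pulls.*

*Proof.* Pulls from round $\sigma'$ on cost at most $M(d+1)$, so consider only earlier pulls. Fix $(j,i)$ with $\Delta=\Delta_{j,i}>0$. If the pair is stuck, Lemma 3 bounds its number of pulls.

Suppose it is not stuck. The following pulls of $i$ by $j$ are bounded directly.

- There are at most $2^p$ private pulls.
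- There are at most $2^p$ token pulls while $i$ is a candidate, since each directly follows a private pull of $i$.
- There are at most $2d+1$ pulls for an open token after $j$ releases $i$, since its bid triggers a recall.
- There are at most $2^q$ pulls made while the token has fewer than $2^q$ samples.

Every remaining pull is for a closed token with $n\ge2^q$ samples. The label's $y$ comes from a bid of $j$, and the label's $x$ is at most that bid's $x$. Agent $j$ released $i$ at a checkpoint $r\le p$. Lemma 2(c) and (d) therefore give
$$y\ge x+2\rho_p\ge\mu_i-2W\rho_q+2\rho_p\ge\mu_i+\tfrac43\rho_p.\tag{8}$$

*Case 1: $i\in\mathcal F$.* Take $j'\in\mathcal A_i$ with $v_{j'}=\mu_i$. The token is closed, so $j'$ has released $i$, and $W>1$. If the pull occurs in round $\sigma+D2^q$ or later, then $j'$ has passed checkpoint $q$. By Lemma 2(c), all bids of $j'$ then have
$$y\le\mu_i+2W\rho_q\le\mu_i+\tfrac23\rho_p.$$
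The label obeys the same bound, contradicting (8). So there are at most $D2^q$ remaining pulls, and none if $W=1$.

By (6), all the pulls counted so far are covered by the last two terms of (7).

*Case 2: $i\notin\mathcal F$.* By (8), $U(t)\ge y\ge\mu_i+\Delta/(12W)$. A token gains at most one sample per round, so $n\le T$. Now (5) gives
$$n\le B/\Delta_{j,i}^2,\qquad\text{where }B=288W^2\big(f(T,T)+Y\big).$$
Thus the pull costs at most $\sqrt{B/n}$, and $n\le B/\tilde\Delta_i^2$. Each value of $n$ occurs at most once among all holders of the token. These pulls therefore cost, over all agents together, at most
$$\sum_{1\le n\le B/\tilde\Delta_i^2}\sqrt{B/n}\le2B/\tilde\Delta_i.$$
Since $f(T,T)\lesssim\log(KT)$, this gives the first term of (7). ∎

**The finite-time bound.** By Lemma 2(a), a level $k\ge2$ is reached only if $W_{k-1}>1$. This event is independent of the level-$k$ sequences and has probability at most $3L\Lambda^{-(k-1)}$. Multiply (7) by its indicator, take expectations using (4), and sum over $k$. Since $M^2L\le L^3$, we obtain (2).

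**The asymptotic bounds.** The right side of (7), divided by $\log T$, decreases in $T$. The same summation therefore shows that $\sup_{T\ge2}R_T/\log T$ is integrable. By the reverse Fatou lemma, it suffices to bound $\limsup R_T/\log T$ almost surely.

By (3), some $W_k$ equals $1$ almost surely, so there is a last level. Earlier levels contribute finite regret. In the last level, Lemma 3 shows that no pair is stuck. Every suboptimal arm is therefore released, and $m_s\to v_j$ for each agent $j$. Letting $s\to\infty$ in $|m_s-m_r|\le\rho_s+\rho_r$ gives
$$|m_r-v_j|\le\rho_r\quad\text{for every }r.\tag{9}$$
A bid made at checkpoint $s$ thus has $0\le v_j-y\le2\rho_s$.

By Lemma 4, we need only consider tokens of arms $i\notin\mathcal F$ that are sampled infinitely often. Such a token is eventually closed. Suppose that its label $y$ converges to some $y_\infty\in(\mu_i,1)$. Since $\bar\mu(n)\to\mu_i$, every sufficiently late pull made by round $T$ satisfies
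$$n\,\mathrm{KL}(\bar\mu(n),y)\le f(T,n)=(1+o(1))\log T+o(n).$$
The token's sample count $N(T)$ in round $T$ then obeys
$$\limsup_TN(T)/\log T\le1/\mathrm{KL}(\mu_i,y_\infty).\tag{10}$$

*With $S$-renewal*, the recorded $y$ of each agent $j$ converges to $v_j$. Hence $y_\infty=\mu_i+\tilde\Delta_i$, and eventually every holder has gap $\tilde\Delta_i$. Multiplying (10) by $\tilde\Delta_i$ and summing over $i$ gives $c^*$.

*With $\epsilon$-renewal*, every renewal eventually occurs, because $m_s\to v_j<1$. The token then stays with one agent $j$, and its label $y$ is that of the renewed bid of $j$. Let $r$ be the checkpoint at which $j$ released $i$. Since $z\to\mu_i$ and no alarm occurs, (9) gives $\mu_i\le m_r-5\rho_r\le v_j-4\rho_r$. The renewal condition and (9) now imply
$$0\le v_j-y\le\delta\min\{\Delta_{j,i},\ 1-v_j\},\qquad\delta=\epsilon/6.$$

For $y>\mu_i$ we have the identity
$$\mathrm{KL}(\mu_i,y)=(y-\mu_i)^2\int_0^1\frac{u\,du}{g_y(u)(1-g_y(u))},\qquad g_y(u)=\mu_i+u(y-\mu_i).$$
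Here $y-\mu_i\ge(1-\delta)\Delta_{j,i}$, $g_y\le g_{v_j}$ and $1-g_y\le(1+\delta)(1-g_{v_j})$. Hence
$$\mathrm{KL}(\mu_i,y)\ge\frac{(1-\delta)^2}{1+\delta}\mathrm{KL}(\mu_i,v_j)\ge(1-3\delta)\mathrm{KL}(\mu_i,v_j)\ge\frac{\mathrm{KL}(\mu_i,v_j)}{1+\epsilon}.$$

By (10), arm $i$ contributes at most $(1+\epsilon)\Delta_{j,i}/\mathrm{KL}(\mu_i,v_j)$ to $\limsup R_T/\log T$. By convexity, $\Delta/\mathrm{KL}(\mu_i,\mu_i+\Delta)$ decreases in $\Delta$, and $\Delta_{j,i}\ge\tilde\Delta_i$. Summing over $i\notin\mathcal F$ gives $(1+\epsilon)c^*$. ∎

### A.3 A Proof of Theorem 3

**Messages.** A bid accounts for at most four messages: the bid itself, a recall, a return and an issue. Each agent raises at most one alarm per level, so alarms cost at most $M^2$ messages per level. By Lemma 2(a) and (3), the expected number of levels with an alarm is at most
$$\sum_{k\ge1}3L\Lambda^{-k}\le\frac1{16L^2}.$$

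Suppose each pair makes at most $b\ge1$ bids per level through round $T$. Then
$$\mathbb E[C_T]\le4Lb+\frac{4Lb+M^2}{16L^2}\le\Big(4L+\frac12\Big)b.$$
Take $b=2$ for (a) and $b=1+|S\cap[0,\log_2T]|$ for (b).

**Bits.** Fix level $k$. Let $p_0$ be the least $s$ with $14W\rho_s\le\epsilon\gamma$. Then $p_0\ge p$ for every pair, and (1) gives $p_0\lesssim\log(kW\Lambda/(\epsilon\gamma))$.

Let $V$ be the last $s$ at which the average of the first $2^s$ terms of some private sequence is more than $3\rho_s$ from its mean. Put $V=0$ if there is no such $s$. Hoeffding's inequality gives
$$\mathbb E[V]\le\sum_s2Ls\,\Lambda^{-9}(s+2)^{-18}\le1.$$

If $\sigma'-\sigma\le2\tau+22D^2M^22^{p_0}$, all messages of the level are sent within that many rounds of $\sigma$, plus $d$.

Otherwise no pair is stuck, and every agent passes checkpoint $p_0$ before round $\sigma'$. From then on its candidates all have mean $v_j$, so a further release at checkpoint $s$ requires $s\le V$. For $s\ge p_0$ we also have
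$$1-m_s-\rho_s\ge\gamma-2W\rho_s\ge12\rho_s/\epsilon.$$
By (1), every bid is therefore made by checkpoint $s_1=\max\{p_0,V\}+O(\log(2/\epsilon))$.

In both cases, using Lemma 2(b), all messages other than alarms are sent within $O(\tau+D^2M^22^{s_1})$ rounds of $\sigma$. Such a message is specified by its type, its level, an arm, and a constant number of sample counts and reward sums. These counts and sums are at most the number of elapsed rounds. An alarm carries only a level.

With a self-delimiting code, the longest message of level $k$ thus has expected length $\lesssim\log(k\Lambda D/(\epsilon\gamma))$, by a bound that depends only on the level-$k$ sequences. Summing over levels as above proves (c). ∎

### A.4 A Proof of Theorem 4

The proofs above do not depend on the round in which level $1$ starts. The asymptotic claim therefore follows from Theorem 2. The pooled start sends at most $L(1+\log_2t_0)$ reports and $L(1+\log_2(Mt_0))$ host updates. With Theorem 3(a), this gives the communication bound.

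**Regret for $T\le t_0$.** Rewards influence decisions only through the hosts. We may therefore draw the rewards of a batch from one sequence per arm, at the moment its report arrives. Every announced average is then the average of a prefix of that sequence.

Call a batch started by $j$ in round $t$ *good* if every average that $j$ holds is within $\sqrt{2\log t/n_i}$ of its mean. A union bound over local arms and over counts up to $Mt$ shows that this fails with probability at most $2|\mathcal K_j|Mt^{-3}$. The batch has at most $t$ pulls. So batches that are not good cost at most $\sum_t2LMt^{-2}\le4LM$ in expectation.

A good batch of $j$ on a suboptimal arm $i$ starts with $n_i\le8\log T/\Delta_{j,i}^2$. Fix $i$, and let $G_j$ count the pulls of $i$ by $j$ in good batches started by round $T$. For $u>0$, let $J_u=\{j\in\mathcal A_i:\Delta_{j,i}\ge u\}$.

Let $t\le T$ be the last round in which an agent of $J_u$ starts a good batch on $i$; if there is none, there is nothing to bound. Let $a_j$ count the pulls of $i$ by $j$ in batches completed by round $t-2d$. The count known to the starting agent is at least $\frac12\sum_ja_j$. Hence $\sum_ja_j\le16\log T/u^2$.

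For $j\in J_u$, a batch in progress in round $t-2d$ raises its count to at most $2a_j+1$. At most $2d$ further pulls precede its last batch started by round $t$. That batch turns a count $n$ into at most $2n+1$. So $G_j\le4a_j+7d$, and
$$\sum_{j\in J_u}G_j\le64\log T/u^2+7d|\mathcal A_i|.$$

We now sum over gaps, as in [5]. Since $J_u=J_{\tilde\Delta_i}$ for $0<u\le\tilde\Delta_i$,
$$\sum_j\Delta_{j,i}G_j=\int_0^1\sum_{j\in J_u}G_j\,du\le\frac{128\log T}{\tilde\Delta_i}+7d|\mathcal A_i|.$$
Summing over the arms with $\tilde\Delta_i>0$ proves the bound for $T\le t_0$.

**Regret for $T>t_0$.** We add (2) to the bound at $t_0$. We have $\log(KT)\le2\log T$ and $L^3D^2\le\Lambda$, so only $H$ remains to be bounded.

If $0<\tilde\Delta_i<1/(MT)$ for some $i$, the theorem follows from $R_T\le MT$. Otherwise, since $M\log\Lambda\le\log T$ and $2M\le\Lambda$, every positive gap $\Delta$ satisfies
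$$Mh(\Delta)\le M\log\Lambda+M\log(2M)+M\log\frac{\log T}{M}\le3\log T.$$
Thus $H\le3\sum_{i:\tilde\Delta_i>0}\log T/\tilde\Delta_i$. ∎

### A.5 A Proof of Theorem 5

The proof adapts the fooling-set method [15] to an infinite horizon. We show that different tied instances need different finite transcripts, of which there are only countably many.

Give each agent its own reward sequences. Let $\Pi$ list all messages ever sent, with their senders and sending rounds. For a finite list $\pi$, consider agent $j$ when it is fed the messages that $\pi$ addresses to it. Let $E_j(\pi)$ be the event that it then sends exactly the messages that $\pi$ attributes to it, and never any others. Induction on rounds gives
$$\{\Pi=\pi\}=E_1(\pi)\cap E_2(\pi).$$

Given $\xi$, the event $E_j(\pi)$ and the actions of $j$ in this simulation depend only on the rewards of $j$. Let $a_j(v;\xi,\pi)$ be the conditional probability of $E_j(\pi)$ when $\mu_j=v$ and $\mu_3=b$.

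Let $\nu$ be the product of the law of $\xi$ and counting measure on finite lists. This measure is $\sigma$-finite. Put
$$B_v=\{(\xi,\pi):a_1(v;\xi,\pi)\,a_2(v;\xi,\pi)>0\}.$$

**Claim.** *If $b<v<w<1$, then $\nu(B_v\cap B_w)=0$.*

Suppose not. Then there are a list $\pi$, a number $c>0$ and a $\xi$-event $G$ of positive probability on which $a_1(v),a_2(v),a_1(w),a_2(w)\ge c$. Let $A=G\cap\{\Pi=\pi\}$. Then $\mathbb P_{(w,w,b)}(A)\ge c^2\mathbb P(G)>0$.

On the instance $(v,w,b)$ we have $c^*=(v-b)/\mathrm{KL}(b,v)$ and
$$R_T=(v-b)\,n_T(3)+(w-v)\,n_T^2(3).$$
By Theorem 1, the first term alone has expectation at least $(c^*-o(1))\log T$. Optimality therefore forces $\mathbb E_{(v,w,b)}[n^2_T(3)]=o(\log T)$, as also observed in [6].

Now change $\mu_1$ from $v$ to $w$. In the conditional expectation of $n_T^2(3)\mathbf 1_A$ given $\xi$, this only replaces the factor $a_1(v)\ge c$ by $a_1(w)\le1$. Hence
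$$\mathbb E_{(w,w,b)}[n^2_T(3)\mathbf 1_A]\le c^{-1}\,\mathbb E_{(v,w,b)}[n_T^2(3)]=o(\log T).$$
The instance $(w,v,b)$ gives the same bound for agent $1$. So $\mathbb E_{(w,w,b)}[n_T(3)\mathbf 1_A]=o(\log T)$.

But by Theorem 1, on $(w,w,b)$ we have $n_T(3)\ge\log T/(2\,\mathrm{KL}(b,w))$ with probability tending to one. Since $A$ has positive probability, this is a contradiction, and the claim holds.

In a $\sigma$-finite space, a family of sets with pairwise null intersections has only countably many members of positive measure. For every $v$ outside a countable set, therefore,
$$\mathbb P_{(v,v,b)}(C_\infty<\infty)=\int a_1(v)a_2(v)\,d\nu=0.$$
This proves (a).

For fixed $T$ and $n$, the expectation $\mathbb E_\mu[\min\{C_T,n\}]$ is a polynomial in $\mu$. Its supremum over $T$ and $n$ is $\mathbb E_\mu[C_\infty]$, which is therefore lower semicontinuous. By (a) it is infinite at $(v,v,b)$, and (b) follows. ∎

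### A.6 A Proof of Theorem 6

Fix $0<b<v<1$, and choose $b'\in(v,1)$ with $\mathrm{KL}(b,b')=2\,\mathrm{KL}(b,v)$. Let $\mu=(b,v)$, $\mu'=(b',v)$ and $N_T=\log T/(2\,\mathrm{KL}(b,b'))$. Give each agent its own reward sequences.

Let $I_j$ be the event that agent $j$ never exchanges a message with another agent. Let $F_j$ be the event that the other agents, if they hear nothing from $j$, never write to $j$. Then $I_j\subseteq F_j$, and given $\xi$, the event $F_j$ is independent of the rewards of $j$. For $c>0$ put
$$G_{j,c}=\{\mathbb P_{\mu'}(F_j\mid\xi)\ge c\},\qquad G_j=\bigcup_{c>0}G_{j,c}.$$
Note that $\mathbb P(G_j)\ge\mathbb P_{\mu'}(I_j)$.

Run agent $j$ alone, with no messages from the others. Let $A_T$ be the event that $G_{j,c}$ holds and that, through round $T$, the agent writes to no other agent and pulls arm $1$ at most $N_T$ times.

On $A_T\cap F_j$, the real agent behaves identically through round $T$, so it has regret $\Omega(T)$ under $\mu'$. Hence $c\,\mathbb P_{\mu'}(A_T)\le T^{-1+o(1)}$. Lemma 1, applied to the isolated agent, gives $\mathbb P_\mu(A_T)\to0$. Letting $c\to0$,
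$$\liminf_T\mathbb P_\mu\big(n_T^j(1)>N_T\big)\ge\mathbb P_\mu(I_j\cap G_j)\ge1-\mathbb P_\mu(I_j^c)-\mathbb P_{\mu'}(I_j^c).$$

Under $\mu$, a total of $N_T$ pulls of arm $1$ costs $\frac14c^*(\mu)\log T$. The regret assumption therefore implies
$$M-\sum_j\big(\mathbb P_\mu(I_j^c)+\mathbb P_{\mu'}(I_j^c)\big)\le8.$$
Each message involves at most two agents, so $2\mathbb E_\mu[C_\infty]+2\mathbb E_{\mu'}[C_\infty]\ge M-8$. One of the two expectations is thus at least $(M-8)/4=L/8-2$. ∎
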